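# A SHORT PROOF OF STRONG CONVERGENCE FOR BOUNDED SOLUTIONS OF A QUASICONVEX GRADIENT SYSTEM OF EXPANSIVE TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u$ be a solution of

$$\dot u(t)=\nabla\phi(u(t))+f(t),\quad t\in[0,+\infty),$$

in a real Hilbert space, where $\phi$ is quasiconvex and continuously differentiable and $f$ is integrable. We give an elementary proof that either $\|u(t)\|\to+\infty$ or $u(t)$ converges strongly to a critical point of $\phi$. This contains a theorem of Djafari Rouhani and Rahimi Piranfar, who assumed that $\nabla\phi$ is Lipschitz and $f\in W^{1,1}$, and obtained weak convergence in general. The same argument applies to the explicit discretization with summable errors and nonnegative step sizes of infinite sum, and settles an open problem of those authors.

*2020 Mathematics Subject Classification.* 34G20, 47J35, 39A30, 37N40.

*Key words and phrases.* Expansive type gradient system; quasiconvex function; strong convergence; explicit discretization.

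## 1. Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The arrow $\to$ stands for convergence in norm and $\rightharpoonup$ for weak convergence. The long-time behavior of the descent system

$$\dot u(t)+\partial\phi(u(t))\ni0, \tag{1.1}$$

with $\phi$ proper, convex and lower semicontinuous, is a classical topic in monotone operator theory [3]. When $\phi$ has a minimizer, Bruck [4] showed that the solutions converge weakly, and Baillon [1] showed that they need not converge strongly.

A function $\phi:H\to\mathbb R$ is *quasiconvex* when

$$\phi(\lambda z+(1-\lambda)x)\le\max\{\phi(x),\phi(z)\},\quad\forall x,z\in H,\ \forall\lambda\in[0,1].$$

Goudou and Munier [9] treated the descent system for smooth functions of this kind. Reversing the sign of the operator in (1.1) gives a system of expansive type, a class investigated by Djafari Rouhani [6, 7]. The two directions were combined by Djafari Rouhani and Rahimi Piranfar [8], who considered

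$$\dot u(t)=\nabla\phi(u(t))+f(t),\quad t\in[0,+\infty). \tag{1.2}$$

Their main result is the following.

**Theorem A** ([8, Theorem 2.4]). *Suppose that $\phi$ is quasiconvex and differentiable, $\nabla\phi$ is Lipschitz, $f\in W^{1,1}((0,+\infty);H)$, and $u$ solves (1.2). When $\liminf_{t\to+\infty}\|u(t)\|$ is finite, $u(t)\rightharpoonup p$ for a critical point $p$ of $\phi$, and $u(t)\to p$ provided that $p$ is not a global minimizer. When $u$ is unbounded, $\|u(t)\|\to+\infty$.*

The only proof of Theorem A that we know is the original one. It is built on the set

$$L(u)=\{y\in H:\phi(y)\le\phi(u(t))\text{ for all large }t\}.$$

A distance estimate shows that $\|u(t)-y\|$ has a limit for $y\in L(u)$. An energy estimate and a uniform continuity argument show that $\dot u(t)\to0$ and that $\phi(u(t))$ converges. Weak compactness and weak lower semicontinuity then give $L(u)\ne\emptyset$. Opial's lemma supplies a weak limit, and a ball inequality from [9] handles limits that are not minimizers.

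In this article we show that only the first and the last of these ingredients are needed, and we prove both in the form we use. The key is to apply the distance estimate to $y=u(b)$, where $b$ is a time at which $\phi(u(t))$ attains its running minimum. If $\liminf_{t\to+\infty}\phi(u(t))=\inf\phi$, there are arbitrarily late such times, and the Cauchy criterion follows at once. Thus the case that required the weak topology in [8] also yields strong convergence.

The ingredients have the following origins. The estimate in Proposition 2.1 is that of [8, Proposition 2.1], taken on a finite interval. Testing against a point of the orbit is the idea behind self-contracted curves; see Manselli and Pucci [10] and Daniilidis, Ley and Sabourau [5, Proposition 6.2]. Running minima appear in the proof of [8, Theorem 2.7], where they keep a subsequence in a compact sublevel set. Proposition 2.2 is the ball argument of [8, 9], also familiar for Fejér monotone sequences [2, Chapter 5]. We shorten it by the standard device of absorbing $f$ into the unknown.

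Section 2 proves Theorem A, with strong convergence throughout, for quasiconvex $\phi\in C^1$ and $f\in L^1$. Section 3 carries the proof over to discrete time and answers the open problem in [8, Section 3]. Quasiconvexity enters only through the following well-known fact.

**Lemma 1.1.** *If $\phi:H\to\mathbb R$ is differentiable and quasiconvex, and $\phi(z)\le\phi(x)$, then $\langle\nabla\phi(x),x-z\rangle\ge0$.*

*Proof.* For $\lambda\in(0,1]$ we have $\phi(x+\lambda(z-x))-\phi(x)\le0$. Divide by $\lambda$ and let $\lambda\to0$. □

## 2. Continuous case

In this section $\phi:H\to\mathbb R$ is quasiconvex and continuously differentiable, and $f\in L^1((0,+\infty);H)$. By a solution of (1.2) we mean a continuous function $u:[0,+\infty)\to H$ such that

$$u(t)=u(0)+\int_0^t\big(\nabla\phi(u(s))+f(s)\big)\,ds,\quad t\ge0. \tag{2.1}$$

We fix a solution $u$ and put

$$h(t)=\phi(u(t)),\qquad \eta(t)=\int_t^{+\infty}\|f(s)\|\,ds.$$

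Then $h$ is continuous and $\eta(t)$ decreases to $0$. The value $\inf\phi=-\infty$ is allowed.

**Proposition 2.1.** *If $\liminf_{t\to+\infty}h(t)=\inf\phi$, then $u(t)$ converges strongly.*

*Proof.* We claim that for some $T\ge0$ there are arbitrarily large $b$ with

$$h(b)\le h(t),\quad\forall t\in[T,b]. \tag{2.2}$$

This is clear if $h$ equals $\inf\phi$ at arbitrarily large times. Otherwise, choose $T$ with $h>\inf\phi$ on $[T,+\infty)$. For any $c>T$, the number $\mu=\min_{[T,c]}h$ exceeds $\liminf_{t\to+\infty}h(t)$. Hence there is a first $b\ge c$ with $h(b)\le\mu$, and this $b$ satisfies (2.2).

Given such a $b$ and $\delta>0$, let $\rho(t)=(\|u(t)-u(b)\|^2+\delta^2)^{1/2}$. By (2.2) and Lemma 1.1,

$$\rho(t)\dot\rho(t)=\langle\nabla\phi(u(t))+f(t),\,u(t)-u(b)\rangle\ge-\|f(t)\|\rho(t)\quad\text{a.e. on }[T,b].$$

Dividing by $\rho$, integrating over $[t,b]$ and letting $\delta\to0$ gives

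$$\|u(t)-u(b)\|\le\eta(t),\quad\forall t\in[T,b]. \tag{2.3}$$

Since $b$ can be taken arbitrarily large, $\|u(s)-u(t)\|\le\eta(s)+\eta(t)$ for all $s,t\ge T$. So $u(t)$ converges by the Cauchy criterion. □

**Proposition 2.2.** *If $\liminf_{t\to+\infty}h(t)>\inf\phi$ and $\liminf_{t\to+\infty}\|u(t)\|<+\infty$, then $u(t)$ converges strongly.*

*Proof.* Pick $y$ with $\phi(y)<\liminf_{t\to+\infty}h(t)$. As $\phi$ is continuous, there are $r>0$ and $T\ge0$ such that $\eta(T)\le r$ and

$$\phi(z)\le h(t)\quad\text{whenever }\|z-y\|\le2r\text{ and }t\ge T. \tag{2.4}$$

Let $v(t)=u(t)+\int_t^{+\infty}f(s)\,ds$, so that $\dot v(t)=\nabla\phi(u(t))$ and $\|v(t)-u(t)\|\le\eta(t)$. For $t\ge T$ and $\|e\|\le1$, (2.4) applies to $z=y+u(t)-v(t)+re$. Lemma 1.1 therefore gives $\langle\dot v(t),v(t)-y-re\rangle\ge0$. Taking the supremum of $\langle\dot v(t),e\rangle$ over $e$, we get

$$r\|\dot v(t)\|\le\langle\dot v(t),v(t)-y\rangle=\frac12\frac{d}{dt}\|v(t)-y\|^2,$$

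and so

$$2r\int_T^t\|\dot v(s)\|\,ds\le\|v(t)-y\|^2,\quad\forall t\ge T. \tag{2.5}$$

The right-hand side is bounded along a sequence $t_n\to+\infty$. Hence $\dot v$ is integrable, $v(t)$ converges strongly, and so does $u(t)$. □

**Theorem 2.3.** *Let $\phi:H\to\mathbb R$ be quasiconvex and continuously differentiable, let $f\in L^1((0,+\infty);H)$, and let $u$ solve (1.2) on $[0,+\infty)$. Then, as $t\to+\infty$, either $\|u(t)\|\to+\infty$, or $u(t)\to p$ for some $p$ with $\nabla\phi(p)=0$.*

*Proof.* If $\|u(t)\|$ does not tend to $+\infty$, one of the two propositions gives $u(t)\to p$ for some $p\in H$. By (2.1) and the continuity of $\nabla\phi$,

$$0=\lim_{t\to+\infty}\big(u(t+1)-u(t)\big)=\lim_{t\to+\infty}\int_t^{t+1}\big(\nabla\phi(u(s))+f(s)\big)\,ds=\nabla\phi(p).\qquad\square$$

Every assertion of Theorem A follows. Indeed, a Lipschitz gradient is continuous, $W^{1,1}\subset L^1$, and an unbounded continuous curve on $[0,+\infty)$ cannot converge. The next example shows that all the cases above occur.

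**Example 2.4.** Let $H=\mathbb R$. For $\phi(x)=x^2/2$ and $f(t)=-2e^{-t}$, the solutions are $u(t)=e^{-t}+ce^t$. Proposition 2.1 applies when $c=0$, and $|u(t)|\to+\infty$ when $c\ne0$. For $\phi(x)=x^3/3$ and $f=0$, Proposition 2.2 applies to the solution $u(t)=-1/(1+t)$. Its limit is a critical point but not a minimizer, and here $\nabla\phi$ is not globally Lipschitz.

**Remark 2.5.** Strong convergence of bounded solutions is obtained in [8, Theorem 2.7] when $\phi$ has compact sublevel sets or $L(u)$ has an interior point. By Theorem 2.3, neither hypothesis is needed. In the case of Proposition 2.1 we also get a rate: letting $b\to+\infty$ in (2.3) gives $\|u(t)-p\|\le\int_t^{+\infty}\|f(s)\|\,ds$ for $t\ge T$.

## 3. Discrete case

We keep the assumptions of Section 2 on $\phi$ and turn to the scheme

$$u_{n+1}-u_n=\lambda_n\nabla\phi(u_n)+f_n,\quad n\ge0, \tag{3.1}$$

where

$$\lambda_n\ge0,\qquad\sum_{n\ge0}\lambda_n=+\infty,\qquad\sum_{n\ge0}\|f_n\|<+\infty. \tag{3.2}$$

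This includes the setting of [8, Section 3], in which $\nabla\phi$ is Lipschitz and $\inf_n\lambda_n>0$. Write $h_n=\phi(u_n)$ and $\eta_n=\sum_{k\ge n}\|f_k\|$.

**Proposition 3.1.** *If $\liminf_{n\to+\infty}h_n=\inf\phi$, then $u_n$ converges strongly.*

*Proof.* The argument for (2.2), with integer times, gives an index $N$ and arbitrarily large $m$ such that $h_m\le h_n$ for $N\le n\le m$. For $N\le n<m$, Lemma 1.1 gives $\langle\lambda_n\nabla\phi(u_n),u_n-u_m\rangle\ge0$, whence

$$\|u_n-u_m\|\le\|u_n-u_m+\lambda_n\nabla\phi(u_n)\|\le\|u_{n+1}-u_m\|+\|f_n\|.$$

Summation yields $\|u_n-u_m\|\le\eta_n$. As $m$ is arbitrarily large, $\|u_k-u_n\|\le\eta_k+\eta_n$ for all $k,n\ge N$, so $u_n$ is a Cauchy sequence. □

**Proposition 3.2.** *If $\liminf_{n\to+\infty}h_n>\inf\phi$ and $\liminf_{n\to+\infty}\|u_n\|<+\infty$, then $u_n$ converges strongly.*

*Proof.* As in (2.4), choose $y$, $r>0$ and $N$ such that $\eta_N\le r$ and $\phi(z)\le h_n$ whenever $\|z-y\|\le2r$ and $n\ge N$. Let $v_n=u_n+\sum_{k\ge n}f_k$, so that $v_{n+1}-v_n=\lambda_n\nabla\phi(u_n)$. Lemma 1.1, applied to $x=u_n$ and $z=y+u_n-v_n+re$ for all $\|e\|\le1$, gives

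$$2r\|v_{n+1}-v_n\|\le2\langle v_{n+1}-v_n,v_n-y\rangle\le\|v_{n+1}-y\|^2-\|v_n-y\|^2,\quad n\ge N.$$

Thus $2r\sum_{n=N}^{m-1}\|v_{n+1}-v_n\|\le\|v_m-y\|^2$, and the right-hand side is bounded along a subsequence. Hence $v_n$ converges strongly, and so does $u_n$. □

**Theorem 3.3.** *Let $\phi:H\to\mathbb R$ be quasiconvex and continuously differentiable, and assume (3.1) and (3.2). Then either $\|u_n\|\to+\infty$, or $u_n\to p$ for some $p$ with $\nabla\phi(p)=0$.*

*Proof.* If $\|u_n\|$ does not tend to $+\infty$, Propositions 3.1 and 3.2 give $u_n\to p$ for some $p\in H$. By (3.1), the series $\sum_n\lambda_n\langle\nabla\phi(u_n),\nabla\phi(p)\rangle$ converges. The inner products tend to $\|\nabla\phi(p)\|^2$, while $\lambda_n\ge0$ and $\sum_n\lambda_n=+\infty$. Therefore $\nabla\phi(p)=0$. □

The discrete counterpart of Theorem A, [8, Theorem 3.6], assumes that the set

$$L(u_n)=\{y\in H:\phi(y)\le\phi(u_n)\text{ for all large }n\}$$

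is nonempty. The open problem in [8] asks whether this follows from $\liminf_{n\to+\infty}\|u_n\|<+\infty$. The answer is yes.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, if $\liminf_{n\to+\infty}\|u_n\|<+\infty$, then $L(u_n)\ne\emptyset$.*

*Proof.* We have $u_n\to p$, hence $\phi(u_n)\to\phi(p)$. If $p$ minimizes $\phi$, then $p\in L(u_n)$. Otherwise, any $y$ with $\phi(y)<\phi(p)$ belongs to $L(u_n)$. □

## 4. Conclusions

For a $C^1$ quasiconvex potential and an integrable forcing term, a global solution of (1.2) either tends to infinity in norm or converges strongly to a critical point. The same holds for the scheme (3.1) under (3.2). The proof applies Lemma 1.1 to two kinds of test points: running minima along the orbit, and points of a fixed ball on which $\phi$ eventually lies below its values along the orbit. It needs no energy estimate, no weak topology and no Lipschitz constant, which is why the discrete result requires no upper bound on the step sizes.
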